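# Rational Contraction Rates for Shifted Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the feasibility phase of the Schultz–Meyer barrier method, for bounded polyhedral blocks, a smooth convex cost, and barrier problems solved to increasing accuracy. With $J$ coupling rows and shift parameter $\lambda$, every run splits into $O(J^2)$ regimes, and this order is best possible. Within a regime the rows form groups. The slacks in a group of $n$ rows, $p$ of them shifted, contract by approximately $1-\lambda p/n$ per step. The total squared deviation from this law, capped at 1 per step, is bounded independently of the length of the run. For zero cost the bound depends only on $\lambda$ and the constraint matrices. On an infeasible problem the right-hand sides converge, at exactly such rates, to a minimal relaxation that restores feasibility.

## 1 The Feasibility Phase

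Consider the problem

$$\text{minimize } c(x)\quad\text{subject to}\quad x\in\mathcal B:=\{x\in\mathbb R^N\mid Ax=b,\ \ell\le x\le u\},\qquad Dx\le d. \tag{1}$$

Here $c$ is convex and continuously differentiable, the bounds are finite, $\mathcal B$ is nonempty, and $D$ has $J$ rows. In block angular optimization $A$ is block diagonal, but we need no such structure. We do not assume that (1) is feasible.

Schultz and Meyer [12] look for a point with $Dx<d$ by moving the poles of a barrier. Fix $\tau>0$, $\Theta>0$ and $\lambda\in(0,1)$, and let

$$f(x,\theta):=c(x)-\tau\sum_j\ln(\theta_j-D_jx).$$

Start from some $x^0\in\mathcal B$ for which $Dx^0<d$ fails. Put $\theta^1_j=d_j$ if $D_jx^0<d_j$, and $\theta^1_j=D_jx^0+\Theta$ otherwise. Iteration $i\ge1$ computes a point $x^i\in\mathcal B$ with slacks $s^i:=\theta^i-Dx^i>0$ such that

$$\nabla_xf(x^i,\theta^i)(z-x^i)\ge-\tau/i^4\qquad\forall z\in\mathcal B. \tag{2}$$

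If $Dx^i<d$ the run stops. Otherwise it takes *step $i$*, passing to the next iteration with

$$\theta^{i+1}_j:=\begin{cases}d_j&\text{if }D_jx^i<d_j,\\ \theta^i_j-\lambda s^i_j&\text{if }D_jx^i\ge d_j.\end{cases} \tag{3}$$

Condition (2) is stricter than the bounded objective error allowed in [12], and we assume it throughout. It holds at and near the minimizers of $f(\cdot,\theta^i)$ on $\mathcal B$, and one round of linear block subproblems checks it.

Row $j$ is *shifted* at iteration $i$ if it belongs to $V^i:=\{j\mid\theta^i_j>d_j\}$. Rule (3) gives $d\le\theta^{i+1}\le\theta^i$ and $V^{i+1}=\{j\mid D_jx^i\ge d_j\}\subset V^i$. Step $i$ is *regular* if $V^{i+1}=V^i$. At most $J-1$ steps are irregular.

It is shown in [12] that the run stops if a strictly feasible point exists, and that the barrier values diverge otherwise. This says nothing about the course of the run. Rule (3) removes the fraction $\lambda$ of the slack of each violated row, and the next minimization spreads that loss over other rows. We ask how the loss is shared.

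The answer involves two constants.

- A nonzero vector of the subspace $\{(\xi,D\xi)\mid A\xi=0\}$ is *elementary* if its support is minimal. The *circuit imbalance* $\kappa\ge1$ is the largest absolute ratio of two nonzero entries of an elementary vector, or 1 if the subspace is trivial (see Ekbatani *et al* [4]). It equals 1 when $A$ stacked on $D$ is totally unimodular.
- Let $G:=\max_{\mathcal B}\|\nabla c\|_1$ and $R:=\max\{\operatorname{diam}_\infty\mathcal B,\ \|\theta^1-d\|_\infty\}$. Then $\omega:=GR/\tau$ measures the cost against the barrier. We write $\nu:=J+1+\omega$.

Theorem 7 shows that the loss is shared by counting rows. The run splits into at most $5J^2$ regimes, each with a fixed grouping of the rows. In a group of $n$ rows with $p$ shifted, the predicted value of $s^{i+1}_j/s^i_j$ is $1-\lambda p/n$. The squared logarithmic errors of this prediction, capped at 1 per step, sum to at most

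$$C\,(J^{12}+J\omega)\ln(\kappa+J+\omega), \tag{4}$$

where $C$ depends only on $\lambda$. This bound does not involve the length of the run, or how nearly infeasible the problem is.

With one shifted row, (3) is the method of centers of Huard [7] in the form used by Renegar [10]. Linear rates for that method go back to Mifflin [8] and others, and Abhyankar *et al* [1] considered a version with several objectives. The closest results to ours concern the central path of a linear program. Vavasis and Ye [13] divide that path into quadratically many straight and curved pieces, and Monteiro and Tsuchiya [9] bound its curvature integral in terms of the constraint matrix alone. We borrow from [13] the idea of separating rows at large gaps in scale.

A central path has one parameter, however. In (3) many right-hand sides move, at speeds that the trajectory itself determines. We count the regimes with a potential summed over pairs of rows, in the spirit of the interaction functional of Glimm [5]. We know of no earlier result that determines the rates of (3) when several rows are shifted.

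## 2 Consequences of Approximate Optimality

This section draws two kinds of information from (2). Section 2.1 applies it to all rows together and locates the limit of the run. Section 2.2 shows that it applies separately to any set of rows whose slacks differ greatly in size from the others.

### 2.1 The Limit of the Shifts

We begin with a standard inequality for analytic centers (compare [10]).

**LEMMA 1.** *For every $z\in\mathcal B$,*

$$\sum_j\frac{\theta^i_j-D_jz}{s^i_j}\le J+i^{-4}+\frac{c(z)-c(x^i)}{\tau}\le\nu .$$

**Proof:** Substitute $D_j(z-x^i)=s^i_j-(\theta^i_j-D_jz)$ in (2) and use the convexity of $c$. ∎

Let $\theta^\infty:=\lim\theta^i$ for an infinite run, and $\theta^\infty:=d$ for a finite one. The set $\mathcal F:=\{z\in\mathcal B\mid Dz\le\theta^\infty\}$ is nonempty, since it contains the last iterate or the accumulation points of the run.

**THEOREM 2.** *The following hold for every run.*

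*(i) Let $z\in\mathcal F$ and $j\in V^{i+1}$, and let $t$ be either $D_jz$ or $\theta^\infty_j$. Then $\theta^{i+1}_j-t\le(1-\lambda/\nu)(\theta^i_j-t)$.*

*(ii) The relaxation $\theta^\infty$ is minimal: if $d\le\theta\le\theta^\infty$ and $Dz\le\theta$ for some $z\in\mathcal B$, then $\theta=\theta^\infty$.*

*(iii) If $z\in\mathcal B$ and $Dz<d$, there are at most $\nu\Lambda/\lambda$ steps, where*

$$\Lambda:=\max_j\ln\frac{\theta^1_j-D_jz}{d_j-D_jz}.$$

*(iv) Problem (1) is infeasible if and only if $\sum_j(\theta^i_j-d_j)/s^i_j>\nu$ at some iteration.*

**Proof:** For $z\in\mathcal F$ every term in the sum of lemma 1 is nonnegative. Hence $\nu s^i_j\ge\theta^i_j-D_jz\ge\theta^i_j-\theta^\infty_j$, and (i) follows from (3).

A row with $\theta^\infty_j>d_j$ is shifted forever. By (i) it satisfies $D_jz=\theta^\infty_j$ for all $z\in\mathcal F$, which gives (ii).

If step $i$ is taken, some row $j$ lies in $V^{i+1}$. For $z$ as in (iii) we then have $d_j-D_jz<e^{-\lambda i/\nu}(\theta^1_j-D_jz)$, so $i<\nu\Lambda/\lambda$.

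If (1) is feasible, lemma 1 bounds the sum in (iv) by $\nu$. If it is not, the run is infinite and $\theta^\infty_j>d_j$ for some $j$. Since $\lambda s^i_j=\theta^i_j-\theta^{i+1}_j\to0$, the sum then tends to infinity. ∎

Augmented Lagrangian methods also converge to a relaxation of an infeasible problem (see Chiche and Gilbert [3] and Andrews *et al* [2]). Theirs has least norm, whereas ours is only claimed to be minimal.

### 2.2 Separated Sets of Rows

Define the *height* and the *velocity* of row $j$ by

$$h^i_j:=-\ln s^i_j,\qquad v^i_j:=h^{i+1}_j-h^i_j .$$

The *separation* of a set $I$ of rows is

$$g_i(I):=\min\{|h^i_j-h^i_k| \mid j\in I,\ k\notin I\},$$

with $\min\emptyset=+\infty$. Define $a_j$ at step $i$ by $\theta^{i+1}_j-D_jx^i=a_js^i_j$. Then $a_j=1-\lambda$ on $V^{i+1}$, $a_j=1$ outside $V^i$, and $0<a_j<1$ on the *released* rows $V^i\setminus V^{i+1}$. Put

$$L:=\ln\frac{4J}{1-\lambda},\qquad \Gamma:=5J^2\kappa e^L,\qquad \mu_i:=\frac\omega\lambda\Big(1-\frac\lambda\nu\Big)^{i-1},\qquad \varepsilon_i:=\frac{4J}{i^2}+3\Gamma\mu_i^{1/(2J)} .$$

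We use the following theorem of Rockafellar [11]. Every vector $y$ of a subspace is a *conformal* sum of elementary vectors, meaning that each entry of each summand is zero or has the sign of the same entry of $y$.

**LEMMA 3.** *In every step, $|v^i_j|\le L$ for each row that is not released. If step $i$ is regular and $\mu_i<1$, then for every set $I$ of rows,*

$$\max\Big\{\sum_{j\in I}(e^{-v^i_j}-a_j),\ \sum_{j\in I}(a_je^{v^i_j}-1)\Big\}\le\Gamma e^{-g_i(I)}+\varepsilon_i . \tag{5}$$

**Proof:** Write $r_j=e^{-v^i_j}$ and $\delta=x^{i+1}-x^i$, and drop the subscript on $g_i$. Since $D_j\delta=a_js^i_j-s^{i+1}_j$,

$$D_j\delta/s^i_j=a_j-r_j,\qquad D_j\delta/s^{i+1}_j=a_j/r_j-1. \tag{6}$$

Suppose that $A\xi=0$ and that each entry of $\xi$ lies between 0 and the same entry of $\delta$. Then $x^i+\xi$ and $x^{i+1}-\xi$ lie in $\mathcal B$, so (2) gives

$$\frac{\nabla c(x^i)\xi}{\tau}+\sum_j\frac{D_j\xi}{s^i_j}\ge-i^{-4},\qquad \frac{\nabla c(x^{i+1})\xi}{\tau}+\sum_j\frac{D_j\xi}{s^{i+1}_j}\le i^{-4}. \tag{7}$$

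Take $\xi=\delta$, subtract, and use the monotonicity of $\nabla c$. This yields

$$\sum_j(r_j+a_j/r_j)\le\sum_j(1+a_j)+2\le4J. \tag{8}$$

The bound on the velocities follows, and so does $\sum_j|D_j\delta|/s^i_j\le5J$.

Now let the step be regular. Write $(\delta,D\delta)$ as a conformal sum of elementary vectors $(\xi^m,D\xi^m)$. When $D\xi^m\ne0$, choose a highest row in the support of $D\xi^m$ and call it the *leader* $l(m)$. By conformality,

$$\sum_m|D_{l(m)}\xi^m|/s^i_{l(m)}\le5J. \tag{9}$$

Let $\xi(I)$ be the sum of those $\xi^m$ whose leader lies in $I$. Suppose that $D_j\xi^m\neq0$ and that exactly one of $j$ and $l(m)$ lies in $I$. Then $1/s^i_j\le e^{-g(I)}/s^i_{l(m)}$ and $|D_j\xi^m|\le\kappa|D_{l(m)}\xi^m|$. Also $1/s^{i+1}_j\le e^L/s^i_j$. So for both $s=s^i$ and $s=s^{i+1}$, (9) gives

$$\Big|\sum_j\frac{D_j\xi(I)}{s_j}-\sum_{j\in I}\frac{D_j\delta}{s_j}\Big|\le\Gamma e^{-g(I)}.$$

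Inequality (9) also gives $\|\xi(I)\|_\infty\le5J\kappa\max_{j\in I}s^i_j$. Thus, for all $x\in\mathcal B$,

$$|\nabla c(x)\xi(I)|/\tau\le\Gamma\gamma(I),\qquad\text{where }\gamma(I):=\max_{j\in I}Gs^i_j/\tau .$$

Taking $\xi=\xi(I)$ in (7) and using (6), we find that both sums in (5) are at most

$$E(I):=\Gamma e^{-g(I)}+\Gamma\gamma(I)+i^{-4}.$$

This completes the proof if $G=0$.

Suppose $G>0$, and write $\mu=\mu_i\in(0,1)$. Taking $\xi=\delta-\xi(I)$ in (7) and subtracting as before gives

$$\sum_{j\notin I}(r_j+a_j/r_j-1-a_j)\le2E(I). \tag{10}$$

For a shifted row, theorem 2(i) gives $\lambda s^i_j\le\theta^i_j-\theta^\infty_j\le(1-\lambda/\nu)^{i-1}R$, and so $Gs^i_j/\tau\le\mu$. At least one row is shifted. Therefore one of the $J$ intervals $(\mu^{k/J},\mu^{(k-1)/J}]$, $k=1,\dots,J$, contains none of the numbers $Gs^i_j/\tau$.

Let $U$ consist of the rows whose number lies below this interval. Then $e^{-g(U)}\le\mu^{1/J}$ and $\gamma(U)\le\mu^{1/J}$, and $a_j=1$ outside $U$. By (10),

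$$\sum_{j\notin U}(r_j+1/r_j-2)\le4\Gamma\mu^{1/J}+2i^{-4}.$$

We have $(r^{\pm1}-1)^2=r^{\pm1}(r+1/r-2)$. The Cauchy–Schwarz inequality and (8) therefore give, for either sign,

$$\sum_{j\notin U}|r_j^{\pm1}-1|\le\big(16J\Gamma\mu^{1/J}+8Ji^{-4}\big)^{1/2}\le\Gamma\mu^{1/(2J)}+3J/i^2 .$$

This bounds the terms of (5) in $I\setminus U$. Since $g(I\cap U)\ge\min\{g(I),g(U)\}$, the remaining terms sum to at most

$$E(I\cap U)\le\Gamma e^{-g(I)}+2\Gamma\mu^{1/J}+i^{-4}.$$

Adding the two bounds proves (5). ∎

## 3 Counting the Regimes

We now treat the rows as particles moving on a line, subject to (5). Section 3.1 constructs a potential that increases whenever groups of different composition are near one another. Section 3.2 shows that the velocities are nearly constant while the potential stays near an integer. Section 3.3 combines these facts.

The *density* of a nonempty set $I$ of rows at iteration $i$ is $|I\cap V^i|/|I|$. To a density $\rho$ we attach the speed

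$$\sigma(\rho):=-\ln(1-\lambda\rho).$$

Distinct densities differ by at least $1/J^2$, so their speeds differ by at least $\lambda/J^2$.

In this section the constants in $O(\cdot)$ depend only on $\lambda$. Set

$$C_0:=\frac2{\lambda(1-\lambda)},\qquad \zeta:=\frac{\lambda}{600J^2L},\qquad \varepsilon:=\frac{\lambda\zeta}{4C_0J^4},$$

$$M:=\ln\frac\Gamma\varepsilon,\qquad W:=\frac{3J^5LM}{\lambda\zeta},\qquad \beta:=\frac\lambda{J^2W}.$$

Note that $1<L\le M=O(\ln(\kappa+J))$ and $W=1800J^7L^2M/\lambda^2$.

Let $i_0$ be the least index with $\sum_{i\ge i_0}\varepsilon_i\le\varepsilon$. Summing the two series in $\varepsilon_i$ shows that

$$i_0=O\big(J^7L+J\nu\ln(\kappa+J+\omega)\big). \tag{11}$$

For $i\ge i_0$ we have $\mu_i<1$. A *stage* is a maximal interval of consecutive regular steps with $i\ge i_0$. There are at most $J$ stages. Within a stage we write $V$ for $V^i$.

### 3.1 A Potential That Is Nearly an Integer

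The next lemma says that, in a well separated set, unequal velocities can only carry the shifted rows upward relative to the others.

**LEMMA 4.** *Let step $i$ belong to a stage, and let $I$ have density $\rho$. Put $w_j=v^i_j-\sigma(\rho)$ and*

$$X=\sum_{j\in I\cap V}w_j,\qquad Y=\sum_{j\in I\setminus V}w_j,\qquad \eta=\Gamma e^{-g_i(I)}+\varepsilon_i .$$

*Then $\min\{X,-Y\}\ge(1-\lambda)\sum_{j\in I}w_j^2-C_0\eta$.*

**Proof:** The mean of $a_j$ over $I$ is $e^{-\sigma(\rho)}\in[1-\lambda,1]$. Hence (5) gives

$$\sum_I(e^{-w_j}-1)\le\frac{\eta}{1-\lambda},\qquad \sum_Ia_j(e^{w_j}-1)\le\eta .$$

With $\psi(t):=e^t-1-t\ge0$, these imply

$$-X-Y+\sum_I\psi(-w_j)\le\frac\eta{1-\lambda},\qquad (1-\lambda)X+Y+(1-\lambda)\sum_I\psi(w_j)\le\eta .$$

Recall that $\psi(t)+\psi(-t)\ge t^2$. Adding the two inequalities gives

$$\lambda X\ge(1-\lambda)\sum_I w_j^2-2\eta/(1-\lambda).$$

Adding $1-\lambda$ times the first to the second gives

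$$-\lambda Y\ge(1-\lambda)\sum_I w_j^2-2\eta .$$

Divide both by $\lambda$. ∎

At iteration $i$, join two rows if their heights differ by less than $M$, and call the connected components *clusters*. Each cluster has separation at least $M$. For a cluster $P$, let $p_P$ and $q_P$ count its shifted and unshifted rows. Let $\rho_P$ be its density and $h_P$ its least height. All of its heights lie in $[h_P,h_P+JM]$.

For two clusters define the integer

$$m_{PQ}:=p_Pq_Q-p_Qq_P=|P||Q|(\rho_P-\rho_Q)$$

and the weight $\pi_{PQ}:=e^{-|h_P-h_Q|/W}$. With $\phi(t):=\operatorname{sgn}(t)(1-e^{-|t|})$, define the *activity* and the *potential* by

$$\alpha^i:=\sum_{\{P,Q\}}|m_{PQ}|\,\pi_{PQ},\qquad \Phi^i:=\sum_{j\in V^i}\ \sum_{k\notin V^i}\phi\Big(\frac{h^i_j-h^i_k}{W}\Big).$$

The first sum is over unordered pairs of distinct clusters. The second has at most $J^2/4$ terms, so $|\Phi^i|\le J^2/4$.

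**LEMMA 5.** *If step $i$ belongs to a stage, then*

$$|\Phi^{i+1}-\Phi^i|\le\zeta,\qquad \operatorname{dist}(\Phi^i,\mathbb Z)\le\alpha^i+\zeta,\qquad \Phi^{i+1}-\Phi^i\ge\beta(\alpha^i-\zeta).$$

**Proof:** Both $\phi$ and $\phi'(t)=e^{-|t|}$ are 1-Lipschitz. Hence $|\Phi^{i+1}-\Phi^i|\le J^2L/(2W)\le\zeta$.

Replacing each height by the least height of its cluster changes $\Phi^i$ by at most $J^3M/(4W)\le\zeta$. Since $\phi$ is odd, the result is $\sum_{\{P,Q\}}m_{PQ}\,\phi((h_P-h_Q)/W)$. This differs from an integer by at most $\alpha^i$.

For the last claim, take $j\in P\cap V$ and $k\in Q\setminus V$, where $P=Q$ is allowed. By the mean value theorem, their term in $\Phi$ changes by $(v^i_j-v^i_k)/W$ times a value of $\phi'$. That value is within $(JM+2L)/W\le3JM/W$ of $\pi_{PQ}$. Therefore

$$W(\Phi^{i+1}-\Phi^i)\ge\sum_{P,Q}\pi_{PQ}\sum_{j\in P\cap V}\ \sum_{k\in Q\setminus V}(v^i_j-v^i_k)-\frac{3J^3LM}{2W}.$$

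The subtracted term equals $\lambda\zeta/(2J^2)$. In the notation of lemma 4, the sum over $j$ and $k$ equals

$$p_Pq_Q\big(\sigma(\rho_P)-\sigma(\rho_Q)\big)+q_QX_P-p_PY_Q .$$

For a cluster, $\eta\le2\varepsilon$. So the last two terms, weighted and summed over all $P$ and $Q$, contribute at least $-2C_0J^2\varepsilon=-\lambda\zeta/(2J^2)$. The first terms for $(P,Q)$ and $(Q,P)$ add up to

$$m_{PQ}\big(\sigma(\rho_P)-\sigma(\rho_Q)\big)\ge\lambda|m_{PQ}|/J^2 .$$

Thus $W(\Phi^{i+1}-\Phi^i)\ge\lambda(\alpha^i-\zeta)/J^2$. ∎

### 3.2 Plateaus

Lemma 5 implies that, within a stage,

$$\Phi^{i+1}-\Phi^i\ge\beta\big(\operatorname{dist}(\Phi^i,\mathbb Z)-2\zeta\big). \tag{12}$$

So $\Phi$ can decrease only when it is within $2\zeta$ of an integer, and then by at most $\zeta$. For each integer $m$, the conditions $\Phi^i\ge m-3\zeta$ and $\Phi^i>m+3\zeta$ therefore persist through the stage once they hold.

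It follows that the steps of a stage with $|\Phi^i-m|\le3\zeta$ form an interval. If it is nonempty we call it a *plateau*. The steps with $m+3\zeta<\Phi^i<m+1-3\zeta$ also form an interval, called a *transit*.

In a transit, (12) gives $\Phi^{i+1}-\Phi^i\ge(\beta/3)\operatorname{dist}(\Phi^i,\mathbb Z)$. Hence $\Phi$ moves geometrically away from $m$, and then geometrically toward $m+1$. The length of a transit is therefore

$$O\big(\beta^{-1}\ln(1/\zeta)\big)=O(J^9L^3M). \tag{13}$$

Given a partition of the rows, let $\rho_j$ be the density of the class containing $j$. Define the *deviation* of step $i$ by

$$\Delta_i:=\min\Big\{1,\ \max_j\Big(\ln\frac{s^{i+1}_j}{s^i_j}-\ln(1-\lambda\rho_j)\Big)^2\Big\}.$$

**LEMMA 6.** *For every plateau, finite or infinite, there is a partition of the rows for which the deviations of its steps sum to at most $3JW/(1-\lambda)$.*

**Proof:** Call step $i$ *calm* if $\alpha^i<1/3$. Any other step raises $\Phi$ by at least $\beta/4$. A string of such steps within the plateau therefore has length at most $28\zeta/\beta<W/(20L)$.

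Put $H_0:=W/(16L)$. If no step is calm, the plateau has fewer than $H_0$ steps and any partition will do. Otherwise successive calm steps are at most $H_0$ apart, and the beginning and end of every step of the plateau lie within $H_0$ iterations of a calm step. Over $H_0$ steps a height moves by at most $W/16$.

We first construct the partition. At a calm step, *label* each row with the density of its cluster. Clusters of different densities have $\pi_{PQ}<1/3$, so rows with different labels are more than $W-JM\ge7W/8$ apart. They remain more than $W/2$ apart for $H_0$ steps in either direction within the plateau.

Consider two successive calm steps. Let $I$ be the set of rows labeled $\rho$ at the first, and $I'$ the set labeled $\rho'$ at the second. Both sets have separation greater than $W/2\ge M$ at both times. Hence $I\cap I'$ is a union of clusters at both times. If it is nonempty, its density equals both $\rho$ and $\rho'$.

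Thus each row has one label $\rho_j$ at all calm steps. We partition the rows by label, and the density of each class is then its label. Let $g_i$ be the least distance between rows with different labels, so that $g_i\ge W/2$ throughout the plateau. Put $w^i_j:=v^i_j-\sigma(\rho_j)$.

Let $\chi$ be the indicator of $V$, and define

$$\Psi^i:=\sum_j(\chi_j-\rho_j)h^i_j .$$

At a calm step the coefficients sum to zero on each cluster, so $|\Psi^i|\le J^2M$. Consequently $|\Psi^i|\le J^2M+JW/16\le JW/2$ throughout.

A class of density $\rho$ contributes $(1-\rho)X-\rho Y$ to $\Psi^{i+1}-\Psi^i$. Apply lemma 4 to each class, and sum over any finite interval $\mathcal T$ of steps in the plateau. Using $\sum_{i\ge i_0}\varepsilon_i\le\varepsilon$, we get

$$(1-\lambda)\sum_{i\in\mathcal T}\|w^i\|_2^2\le2JW+C_0J\Gamma\sum_{i\in\mathcal T}e^{-g_i}. \tag{14}$$

It remains to bound the last sum independently of $|\mathcal T|$. Let

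$$H_1:=\Big\lceil \frac{24J^5W}{\lambda^2(1-\lambda)}\Big\rceil .$$

Since $1/\varepsilon=2400C_0J^6L/\lambda^2$ and $J/(1-\lambda)\le\Gamma$, we have $C_0\Gamma J^2H_1\le W\Gamma^2/\varepsilon\le We^{2M}$. Hence

$$C_0\Gamma J^2H_1e^{-W/2}\le W. \tag{15}$$

By (14) and (15), any $H_1$ consecutive steps satisfy $\sum\|w^i\|_2^2\le3JW/(1-\lambda)$. For two rows $j$ and $k$ with different labels, the Cauchy–Schwarz inequality then gives, over those steps,

$$\Big|\sum_i(w^i_j-w^i_k)\Big|\le\Big(\frac{6JWH_1}{1-\lambda}\Big)^{1/2}\le\frac{\lambda H_1}{2J^2}.$$

The speeds of the two rows differ by at least $\lambda/J^2$. So over any $H_1$ consecutive steps, $h_j-h_k$ changes by at least $\lambda H_1/(2J^2)\ge1$, always in the same direction. It never changes sign, because it exceeds $W/2$ in absolute value and moves by at most $2L$ per step.

Along each residue class of steps modulo $H_1$, the distances $|h^i_j-h^i_k|$ are therefore monotone, spaced at least 1 apart, and at least $W/2$. Summing geometric series over residue classes and pairs of rows gives

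$$\sum_ie^{-g_i}\le J^2H_1e^{-W/2}.$$

Now (14) and (15) give $\sum_{i\in\mathcal T}\|w^i\|_2^2\le3JW/(1-\lambda)$ for every $\mathcal T$. Since $\Delta_i\le\|w^i\|_2^2$, the lemma follows. ∎

### 3.3 The Contraction Rates

**THEOREM 7.** *Consider any run, finite or infinite, that satisfies (2) and (3). Its steps can be divided into at most $5J^2$ intervals, called regimes, on each of which $V^i$ is constant. Each regime can be given a partition of the rows so that*

$$\sum_i\Delta_i\le C\,(J^{12}+J\omega)\ln(\kappa+J+\omega),$$

*where $C$ depends only on $\lambda$.*

**Proof:** We count the plateaus in a finite initial part of the run. By the persistence noted after (12), the number of plateaus in a stage is at most 2 plus the net change of $\Phi$ over that stage.

An irregular step that releases $t$ rows deletes or creates at most $tJ$ terms of $\Phi$. By lemma 3 it changes the other terms by at most $\zeta$ in total. So all irregular steps together change $\Phi$ by at most $J^2$. Since $|\Phi|\le J^2/4$ and there are at most $J$ stages, the number of plateaus is at most

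$$J^2/2+J^2+2J\le4J^2 .$$

The same bound then holds for the whole run, and there are at most $5J^2$ transits.

Divide the steps into the at most $J$ maximal intervals on which $V^i$ is constant. Cut each interval that contains plateaus into pieces containing one plateau each. This gives at most $5J^2$ regimes. A regime receives the partition of its plateau from lemma 6, or an arbitrary partition if it has no plateau.

The plateaus contribute $O(J^3W)=O(J^{10}L^2M)$ to the sum. Every other step contributes at most 1, and it is irregular, precedes $i_0$, or lies in a transit. The transits contain $O(J^{11}L^3M)$ steps by (13). The bound now follows from (11) and $L^3=O(J)$. ∎

In particular, let $0<t\le1$. The number of steps in which some slack ratio misses its predicted value by a factor of more than $e^t$ is at most $t^{-2}$ times the bound (4).

If no strictly feasible point exists, the run is infinite and so is its last regime. The classes of that regime describe what prevents feasibility.

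**THEOREM 8.** *Suppose that no $z\in\mathcal B$ has $Dz<d$. Then there is a partition $I_1,\dots,I_t$ of the rows, whose densities with respect to the permanently shifted rows are $\rho_1>\dots>\rho_t\ge0$, with the following properties.*

*(i) For $j\in I_k$, the ratio $s^{i+1}_j/s^i_j$ tends to $1-\lambda\rho_k$, with square summable errors. If $j$ is permanently shifted, then $(\theta^{i+1}_j-\theta^\infty_j)/(\theta^i_j-\theta^\infty_j)$ has the same limit.*

*(ii) If $\rho_k>0$, then $U=I_1\cup\dots\cup I_k$ is a bottleneck: any $z\in\mathcal B$ with $D_jz\le\theta^\infty_j$ for all $j\in U$ satisfies all of these inequalities with equality.*

*(iii) A row lies in a class of density zero if and only if $D_jz<\theta^\infty_j$ for some $z\in\mathcal F$.*

**Proof:** Take the partition of the last regime and merge classes of equal density. Theorem 7 gives the first claim of (i). For a permanently shifted row we have $\rho_k>0$ and

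$$\theta^i_j-\theta^\infty_j=\lambda\sum_{i'\ge i}s^{i'}_j=(1+o(1))\,s^i_j/\rho_k ,$$

which gives the second claim.

For (ii), pass to a subsequence with $x^i\to\bar x$. By (i), $D_j\bar x=\theta^\infty_j$ for $j\in U$. For large $i$ the point $x^i+(z-\bar x)/2$ lies in $\mathcal B$. Indeed, each bound is either one that the displacement does not move toward, or one that $(\bar x+z)/2$ satisfies strictly. So (2) gives

$$\frac{\nabla c(x^i)(z-\bar x)}\tau+\sum_l\frac{D_l(z-\bar x)}{s^i_l}\ge-2i^{-4}.$$

The terms with $l\in U$ are nonpositive. Fix $j\in U$, discard the other terms in $U$, and multiply by $s^i_j$. By (i), $s^i_j\to0$, and $s^i_j/s^i_l\to0$ for $l\notin U$. In the limit $D_j(z-\bar x)\ge0$, which proves (ii).

By (ii), rows in classes of positive density hold with equality on $\mathcal F$. Conversely, suppose that $D_jz=\theta^\infty_j$ on all of $\mathcal F$. Hoffman's theorem [6] bounds the distance from a point to a nonempty polyhedron by a constant times its largest constraint violation. Hence the distance from $x^i$ to $\mathcal F$, and with it $s^i_j$, is at most a constant times $\|\theta^i-\theta^\infty\|_\infty$. This decays geometrically by theorem 2(i), so $s^{i+1}_j/s^i_j$ cannot tend to 1. ∎

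## 4 Examples and a Weighted Variant

This section tests the preceding results. Section 4.1 shows that every positive density occurs, and section 4.2 shows that quadratically many regimes can be needed. Both use exact minimizers. Section 4.3 modifies the barrier to avoid the slowest rates.

### 4.1 Parallel Arcs

Let $c=0$ and $d=0$, and let $D$ be the identity. Let $\mathcal B$ be given by $\sum_jx_j=0$ and bounds too wide to bind. For $1\le p\le J$, start from $x^0_j=(J-p)/p$ for $j\le p$ and $x^0_j=-1$ for $j>p$.

The minimizer makes all slacks equal to $p\theta_1/J$, so the first $p$ rows stay shifted. Every slack is therefore multiplied by exactly $1-\lambda p/J$ in each step.

Now take $p=1$ and $J\ge2$, and raise $d_1$ to a small positive value. The run stops when $(1-1/J)\theta_1<d_1$. As $d_1\downarrow0$, the number of steps is asymptotic to $\ln(1/d_1)/\sigma(1/J)$, while a suitable $z$ has $\Lambda\sim\ln(1/d_1)$. So the linear dependence on $J$ in theorem 2(iii) cannot be removed.

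### 4.2 Quadratically Many Regimes

In the next example, each of $J/2$ shifted rows in turn picks up and then drops each of $J/2$ unshifted rows.

**THEOREM 9.** *For every even $J\ge4$ there is a family of runs, indexed by $T\to\infty$, with $c=0$ and $\kappa=1$, that has the following property. Any choice of regimes and partitions for which $\sum_i\Delta_i$ remains bounded uses more than $J^2/8$ regimes for all large $T$.*

**Proof:** Constants in this proof may depend on $J$ and $\lambda$. Let $p=J/2$ and

$$\delta_{jk}:=e^{-T((p+1)k+j)}\qquad(0\le j\le p,\ 1\le k\le p).$$

For $1\le j,k\le p$, define $\mathcal B$ by

$$0\le x_j\le U_j,\qquad 0\le y_k\le\delta_{0k},\qquad y_k-x_j\le\delta_{jk},$$

with the last inequalities written as equations in bounded slack variables. The coupling rows are $x_j\le0$ and $-y_k\le0$. Apart from signed unit rows and columns, the matrix is a transposed incidence matrix, so $\kappa=1$.

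Start from $x_j=U_j\ge1$ and $y_k=\delta_{0k}$. The rows $x_j\le0$ stay shifted forever, and we write $\theta_j$ for their right-hand sides. The other rows are never shifted, and their slacks are the $y_k$.

By theorem 2(i) with $z=0$, each step multiplies $\theta_j$ by a factor in $[1-\lambda,\,1-\lambda/\nu]$. We can therefore take $U_1=1$, and choose each $U_{j+1}$ so large that $\theta_{j+1}\ge1$ for as long as $\theta_j\ge\delta_{pp}$.

Put $\theta_0:=0$ and $m_k:=\min_{0\le j\le p}(\theta_j+\delta_{jk})$. Clearly $y^i_k\le m_k$. Lemma 1, applied to the point with $x_j=\min\{\theta_j,U_j\}$ and $y_k=m_k$, gives $y^i_k\ge m_k/\nu$.

Let *window* $(j,k)$ consist of the iterations with $\delta_{jk}<\theta_j\le\delta_{j-1,k}$. The $p^2$ windows are disjoint and occur in lexicographic order. Each has length between two positive multiples of $T$.

During window $(j,k)$ we have $\theta_{j'}<\delta_{pp}$ for $j'<j$, and $\theta_{j'}\ge1$ for $j'>j$. So, up to a factor of 2,

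$$m_{k'}\ \text{ equals }\ \begin{cases}\delta_{jk'}&\text{if }k'<k,\\ \theta_j&\text{if }k'=k,\\ \delta_{j-1,k'}&\text{if }k'>k.\end{cases}$$

Across the window, $\ln y_k$ thus falls by $T-O(1)$, while every other $\ln y_{k'}$ changes by $O(1)$.

Suppose that the window lies in one regime. The velocities are bounded by $L$, and $\sum\Delta_i$ is bounded. By the Cauchy–Schwarz inequality, the height of a row whose class has density $\rho$ changes by $\sigma(\rho)$ times the number of steps, up to $O(\sqrt T)$. For large $T$, the row of $y_k$ must therefore have $\rho>0$, and the rows of the other $y_{k'}$ must have $\rho=0$.

Consecutive windows have different values of $k$, so no regime contains two of them. There are $\lfloor p^2/2\rfloor$ disjoint pairs of consecutive windows. Hence there are at least $\lfloor p^2/2\rfloor+1>J^2/8$ regimes. ∎

### 4.3 Weighting the Shifted Rows

The slowest rates occur when a few shifted rows must carry many unshifted ones. This suggests making the shifted rows heavier, as Renegar [10] does with the objective row.

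**THEOREM 10.** *At iteration $i$, multiply the logarithmic terms of $f$ that belong to $V^i$ by $\nu$, and use the resulting function in (2). Keep rule (3). If $z\in\mathcal B$ and $Dz<d$, the run has at most*

$$1+3(1+\Lambda)(1+\ln J)/\lambda$$

*steps, with $\Lambda$ as in theorem 2.*

**Proof:** Put $t_j:=(\theta^i_j-D_jz)/s^i_j>0$. The proof of lemma 1 now gives $\nu\sum_{j\in V^i}t_j\le\nu|V^i|+J+1+\omega$. Hence $\sum_{j\in V^i}t_j\le2|V^i|$. Let

$$\Pi^i:=\sum_{j\in V^i}\Big(1+\ln\frac{\theta^i_j-D_jz}{d_j-D_jz}\Big),\qquad\text{so that}\qquad 0\le\Pi^i\le(1+\Lambda)|V^i| .$$

In step $i$, the term of a released row disappears, and it was at least 1. The term of any other shifted row falls by at least $\lambda/t_j$. By the inequality of arithmetic and harmonic means,

$$\Pi^i-\Pi^{i+1}\ge\lambda\sum_{j\in V^i}\frac1{1+t_j}\ge\frac\lambda3|V^i|\ge\frac\lambda3\max\Big\{1,\frac{\Pi^i}{1+\Lambda}\Big\}.$$

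After $\lceil3(1+\Lambda)(\ln J)/\lambda\rceil$ steps we have $\Pi\le1+\Lambda$. At most $3(1+\Lambda)/\lambda$ steps can follow. ∎

This bound counts barrier problems only. The weighted problems may be harder to solve than the unweighted ones.

## 5 Summary and Conclusions

We have described the whole course of the shifted barrier feasibility phase, for a bounded polyhedron $\mathcal B$ and barrier problems solved to the accuracy (2). Up to a bounded total deviation, each slack contracts at a rate set by the fraction of shifted rows in its group. The grouping changes $O(J^2)$ times, and this order is attained. When there is no strictly feasible point, the rates become exact in the limit, and the groups identify nested bottlenecks of a minimal relaxation. When there is one, weighting the shifted rows reduces the dependence of the iteration bound on $J$ from linear to logarithmic.

We have not tried to optimize the exponent 12 in (4). Our results do not cover the variant mentioned in [12] that takes a single inner step between shifts.
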